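# Multiplicative noise makes policy iteration slow: a nearly tight iteration bound for polynomially conditioned linear quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration (PI) underlies the primal-dual and Q-learning designs for the stochastic linear quadratic regulator (SLQR). Its convergence is ultimately quadratic. This paper asks how many exact iterations can pass before the cost gap is even halved. The weights are assumed positive definite. Let $n$ be the state dimension, and let $\kappa$ be the largest ratio of the initial policy's cost to the one-step state cost. For every $\varepsilon\in(0,1/2)$ and all large $n$, we construct problems with $O(n)$ inputs, $O(n)$ multiplicative noise channels and $\kappa\le n^{O(1/\varepsilon)}$ on which PI needs $n^{1-\varepsilon}$ iterations. With a single scalar noise, we obtain $n^{1/2-\varepsilon}$. The first bound is nearly tight, since $O(n\log^3(2\kappa))$ iterations always suffice. Without noise, $O(\log(2\kappa)\log(2n\kappa))$ iterations suffice. Thus, on polynomially conditioned problems, multiplicative noise raises the worst-case iteration count from polylogarithmic to almost linear.

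## 1 Introduction

PI for the linear quadratic regulator goes back to Kleinman [12] and Hewer [9]. It is Newton's method for the Riccati equation, and its monotone convergence extends to systems with multiplicative noise [2, 3]. Lee and Hu [14] derived it from the optimality conditions of a primal-dual problem. Jiang and Zhang [10] carried that framework over to multiplicative noise. They showed that their primal-dual algorithm generates the PI sequence, and remarked that this sequence converges quadratically.

In a learning implementation, an iteration typically requires a new batch of experiments. The relevant question is therefore how many iterations are needed, and quadratic convergence does not say when the fast phase begins. Fazel et al. [4] proved a global linear rate for the noise-free problem, and Gravell et al. [7] proved a rate of the same form with multiplicative noise. In the normalization used below, both give $O(n\kappa)$ iterations per halving of the cost gap. These estimates do not distinguish deterministic from stochastic systems.

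The familiar examples of slow convergence rely on extreme conditioning. A very large initial error may only be halved at each step [1], which costs about $\log\kappa$ iterations. Convergence also slows down at a singular solution [8]. For finite games and Markov decision processes, exponential lower bounds are known [5, 6, 16]. They use abrupt switching between finitely many actions, whereas the greedy SLQR gain depends analytically on the value matrix. We know of no earlier polynomial lower bound for SLQR problems whose dimension and conditioning are both polynomially bounded.

The contributions of this paper are the following. Throughout, the weights are positive definite, the initial gain is stabilizing, and policy evaluation is exact.

**(1)** The main result is a lower bound (Theorem 1). For all large $N$ and every integer $d\ge1$, there is a problem with $Q=I$, $R=I$, at most $7dN^{1+1/d}$ states and $\kappa\le N^{O(d)}$ on which the first $N$ policies have almost the same cost. The optimal cost is at least $N$ times smaller than the initial one. The numbers of inputs and noise channels grow with $N$. One scalar noise suffices if the dimension is roughly squared.

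**(2)** Two complementary upper bounds (Proposition 2) show that the exponent of $n$ in this lower bound is optimal, and that no such slowdown occurs without noise.

The construction has three steps. We first let the weights decrease from one iteration to the next, and use this freedom to keep a wrong decision alive for many iterations. The value of that decision then acts as a timer. Finally, multiplicative noise turns timer values into effective weights, so that one fixed problem generates its own schedule. The use of timing devices is in the spirit of [5, 6]. Choosing the feedback first and the cost afterwards is the method of inverse optimal control [11].

Section 2 states the problem and the iteration. Section 3 proves the lower bound, Section 4 proves the upper bounds, and Section 5 concludes.

*Notations:* $A'$ is the transpose of $A$, $\|\cdot\|$ is the Euclidean or spectral norm, $e_j$ is the $j$th unit vector, and $\mathcal E$ is expectation. A symmetric matrix is identified with its quadratic form, $P(x)=x'Px$. The next state is written $x^+$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript indicates otherwise.

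## 2 Problem formulation and preliminaries

### 2.1 SLQR problem

Consider the system
$$x_{k+1}=Ax_k+Bu_k+\sum_{l=1}^{s}(C_lx_k+D_lu_k)w_k^l,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m,\tag{1}$$
where the $w_k^l$ are independent, with mean zero and variance one. The cost is $\mathcal E\sum_{k\ge0}\Lambda(x_k,u_k)$ with $\Lambda\succ0$. Put $Q(x)=\min_u\Lambda(x,u)$. This is the usual state weight when $\Lambda=\mathrm{diag}(Q,R)$. Define
$$\Pi(P)(x,u)=\mathcal EP(x^+)=P(Ax+Bu)+\sum_lP(C_lx+D_lu).$$
A gain $F$ is *stabilizing* if $u_k=Fx_k$ gives $\mathcal E\|x_k\|^2\to0$ for every initial state. The following facts are standard; see [2] and [10, Lemmas 1 and 3].

**Lemma 1.** *Let $W\succ0$. The equation $P(x)=W(x)+\Pi(P)(x,Fx)$ has a solution $P\succeq0$ if and only if $F$ is stabilizing. For stabilizing $F$ and any symmetric $W$, its unique solution is $P(x_0)=\mathcal E\sum_kW(x_k)$. If a stabilizing gain exists, there is a stabilizing optimal gain $F^*$ with value matrix $P^*$, and $u=F^*x$ minimizes $(\Lambda+\Pi(P^*))(x,u)$.*

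### 2.2 PI and its iteration count

Starting from a stabilizing $F^{(0)}$, PI consists of the evaluation step
$$X^{(i)}=\Lambda+\Pi(P^{(i)}),\qquad P^{(i)}(x)=X^{(i)}(x,F^{(i)}x),\tag{2}$$
and the update step
$$F^{(i+1)}x=\arg\min_uX^{(i)}(x,u).\tag{3}$$
These are the dual and primal updates of Algorithm 1 in [10]. Completing the square gives
$$X^{(i)}(x,u)=P^{(i)}(x)+X_{22}^{(i)}\big(u-F^{(i+1)}x\big)-X_{22}^{(i)}\big(F^{(i)}x-F^{(i+1)}x\big).\tag{4}$$

We measure cost and conditioning by
$$J_i=\mathrm{Tr}(Q^{-1}P^{(i)}),\qquad J^*=\mathrm{Tr}(Q^{-1}P^*),\qquad \kappa=\lambda_{\max}(Q^{-1}P^{(0)}).$$

**Remark 1.** Write $\Lambda(x,u)=Q(x)+R(u+Sx)$. The variables $Q^{1/2}x$ and $R^{1/2}(u+Sx)$ turn $\Lambda$ into the identity. This change commutes with (2)–(3) and preserves $J_i$, $J^*$ and $\kappa$. We call the resulting problem *normalized*.

**Definition 1.** The *halving count* of a problem and an initial gain is the least $i$ with $J_i-J^*\le\frac12(J_0-J^*)$. Let $\mathcal I(n,K)$ be its supremum over all instances with at most $n$ states and $\kappa\le K$. Write $\mathcal I_1$ and $\mathcal I_0$ for the suprema restricted to $s=1$ and $s=0$.

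As an auxiliary device we use *driven PI*. This is (2)–(3) with $\Lambda$ replaced at iteration $i$ by a prescribed weight $\Lambda^{(i)}$.

**Lemma 2.** *If $\Lambda^{(i)}\succeq\Lambda^{(i+1)}\succ0$ and the initial gain is stabilizing, then all gains of driven PI are stabilizing, and $0\prec P^{(i+1)}\preceq P^{(i)}$.*

**Proof.** By (2) and (3),
$$P^{(i)}(x)\ge X^{(i)}(x,F^{(i+1)}x)\ge\big(\Lambda^{(i+1)}+\Pi(P^{(i)})\big)(x,F^{(i+1)}x).$$
Both assertions follow from Lemma 1 by induction. ∎

## 3 The lower bound

In this section $N$ exceeds a sufficiently large absolute constant, and
$$h=N^{-4},\qquad \varrho=1-h^2,\qquad \beta_i=(1+2/N)^{-i}.$$
The driven iterations run over $-3\le i\le N$. In this range, $\beta_i$ lies between two positive absolute constants.

### 3.1 A chain with a moving boundary

Let $1\le\ell\le N$, and consider the noise-free system $x^+=u$ in $\mathbb R^\ell$. For $1\le j\le\ell$, put
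$$a_j=x_j+h(x_{j-1}-2x_j+x_{j+1}),\qquad g_j=\tfrac14(x_j+2x_{j+1}).$$
Coordinates with an index outside $\{1,\dots,\ell\}$ are understood to be zero. For every integer $c$, define a gain $G_c$ and diagonal matrices $V_c,H_c$ by the following table.

| | $j<c$ | $j=c$ | $j=c+1$ | $j>c+1$ |
|---|---|---|---|---|
| $(G_cx)_j$ | $g_j$ | $x_j/2$ | $a_j$ | $a_j$ |
| $(V_c)_{jj}$ | $h^2$ | $h$ | $1$ | $1$ |
| $(H_c)_{jj}$ | $4h^2$ | $4h$ | $2$ | $1+h^{-2}$ |

Under $G_c$, the coordinates $j>c$ follow a slow heat equation, and coordinate $c$ is its absorbing boundary. Guided by (4), define
$$L_c(x,u)=V_c(x)-V_c(u)+H_c(u-G_{c+1}x)-H_c(G_cx-G_{c+1}x).\tag{5}$$

**Lemma 3.** *Uniformly in $c$ and $\ell$,*
$$\Omega(h^2)I\preceq L_c\preceq O(h^{-2})I,\qquad L_{c+1}\preceq(1+1/N)L_c.$$

**Proof.** The upper bound on $L_c$ is immediate from (5). For $1\le j\le \ell$, put $\delta_j=u_j-x_j$ and $\nu_j=u_j-(1+h^2)a_j$. The contribution of coordinate $j$ to (5) is
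$$\begin{array}{ll}
h^2\big[x_j^2-\tfrac43g_j^2+3(u_j-\tfrac43g_j)^2\big],& j<c,\\[2pt]
h\del_{\,}\!\!\phantom{}\end{array}$$

$$\begin{array}{ll}
h\delta_c^2+2h(u_c-x_{c+1})^2-2hx_{c+1}(x_{c+1}-x_c),& j=c,\\[2pt]
\delta_j^2+2a_j(x_j-a_j),& j=c+1,\\[2pt]
h^{-2}\nu_j^2+x_j^2-(1+h^2)a_j^2,& j>c+1.
\end{array}$$
The expression for $j=c$ vanishes if $c\notin\{1,\dots,\ell\}$. Both $2a_j(x_j-a_j)$ and $x_j^2-(1+h^2)a_j^2$ equal
$$2hx_j(2x_j-x_{j-1}-x_{j+1})+O(h^2)(x_{j-1}^2+x_j^2+x_{j+1}^2).$$
Summation by parts gives
$$\sum_{j>c}x_j(2x_j-x_{j-1}-x_{j+1})=\sum_{j>c}(x_j-x_{j+1})^2+x_{c+1}(x_{c+1}-x_c).$$
With $\chi=\sum_{j\ge c}x_j^2$, we obtain
$$\begin{aligned}
L_c={}&h^2\sum_{j<c}\big[x_j^2-\tfrac43g_j^2+3(u_j-\tfrac43g_j)^2\big]+h\delta_c^2+2h(u_c-x_{c+1})^2\\
&+\delta_{c+1}^2+h^{-2}\sum_{j>c+1}\nu_j^2+2h\sum_{j>c}(x_j-x_{j+1})^2+O(h^2)\chi .
\end{aligned}\tag{6}$$
By the Cauchy–Schwarz inequality,
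$$\tfrac43g_j^2\le\tfrac14(x_j^2+2x_{j+1}^2),\qquad \tfrac12\delta_c^2+2(u_c-x_{c+1})^2\ge\tfrac25(x_c-x_{c+1})^2,$$
and
$$\chi\le N^2\sum_{j\ge c}(x_j-x_{j+1})^2.\tag{7}$$
Since $hN^2=N^{-2}$ is small, it follows that
$$L_c\ge\frac{h\chi}{3N^2}+h^2\sum_{j<c}\big[\tfrac14x_j^2+3(u_j-\tfrac43g_j)^2\big]+\frac h2\delta_c^2+\delta_{c+1}^2+h^{-2}\sum_{j>c+1}\nu_j^2.\tag{8}$$
The right side dominates $h^2\|x\|^2/4$. For each $j$, it also contains, with weight at least $h^2$, the square of $u_j$ minus a bounded linear combination of $x_{j-1},x_j,x_{j+1}$. Hence $L_c\succeq\Omega(h^2)I$.

Subtracting two consecutive instances of (6) gives
$$\begin{aligned}
L_c-L_{c+1}\ge{}&\big[h\delta_c^2-3h^2(u_c-\tfrac43g_c)^2\big]+\big[(1-3h)\delta_{c+1}^2-4h\delta_{c+1}(x_{c+1}-x_{c+2})\big]\\
&+\big[h^{-2}\nu_{c+2}^2-\delta_{c+2}^2\big]-O(h^2)\chi .
\end{aligned}$$
Each bracket is at least $-O(h^2)\chi$. For the first, use $u_c-\frac43g_c=\delta_c+O(\sqrt\chi)$. For the second, complete the square. For the third, use $\delta_{c+2}=\nu_{c+2}+O(h\sqrt\chi)$. By (8), $h^2\chi\le3N^{-2}L_c$, which proves the last assertion. ∎

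### 3.2 A delay element

**Definition 2.** A nonnegative, nonincreasing sequence $(q^{(i)})_{-3\le i\le N}$ is an *$\eta$-step at $t$* if
$$|q^{(i)}-1|\le h^7\quad(i\le t),\qquad q^{(i)}\le\eta\quad(i>t).$$

Let $0<\tau\le\eta\le h^{23}$, and let $q$ be an $\eta$-step at $t_0\ge-3$. Given $t$ with $t_0+3\le t\le N-1$, we construct a step at $t$. Put $\ell=t-t_0-2$, so that $1\le\ell\le N$, and abbreviate $c=i-t_0$.

The first system is the chain together with an uncontrolled scalar state $\xi$:
$$x^+=u,\qquad \xi^+=\varrho\xi.\tag{9}$$
Its weights are
$$\begin{aligned}
\Lambda^{(i)}(x,\xi,u)&=Y^{(i)}(x,u)+q^{(i)}h^3(u_1-h^{-3}\xi)^2+\tau\xi^2,\\
Y^{(i)}(x,u)&=\beta_iL_c(x,u)-q^{(i)}h^3u_1^2 .
\end{aligned}\tag{10}$$
Run driven PI on (9)–(10), starting at $i=-3$ from $u=G_cx$. Let $p^{(i)}$ be the resulting value of the state $(x,\xi)=(0,1)$.

The second system has a scalar state $y$, a scalar input $v$, dynamics $y^+=0$, and weights
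$$\tau y^2+(y-v)^2+h^{-10}p^{(i)}v^2.\tag{11}$$
Run driven PI from $v=0$, and let $\hat q^{(i)}$ be the value of $y=1$.

**Proposition 1.** *Set $Y^{(N+1)}=0$. Then:*

1. *$h^3I\preceq Y^{(i)}-Y^{(i+1)}\preceq h^{-3}I$ for $-3\le i\le N$;*
2. *the value matrices of (9)–(10) have norm $O(h^{-5})$;*
3. *$\hat q$ is an $h^{-16}\eta$-step at $t$.*

**Proof.** For $i<N$, Lemma 3 gives
$$\beta_iL_c-\beta_{i+1}L_{c+1}\succeq\beta_{i+1}L_c/N\succeq\Omega(h^2/N)I.$$
The terms containing $q$ in $Y^{(i)}$ have norm $O(h^3)$. Together with the bounds on $L_c$, this proves assertion 1. The weights (10) are therefore positive definite and nonincreasing. The initial gain is stabilizing, because $V_c(x)-V_c(G_cx)=L_c(x,G_cx)$ is positive definite. So Lemma 2 applies to both systems, and $p$ and $\hat q$ are nonincreasing.

**Step 1: the exact iterates.** We claim that the policy and its value at iteration $i$ have the forms
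$$u=G_cx+f_i\xi,\qquad \beta_i\big[V_c(x)+2\xi\lambda_i'x+\pi_i\xi^2\big].$$
Initially $f_{-3}=0$. Put $\alpha_i=q^{(i)}/\beta_i$ and $b_i=\alpha_ie_1-\varrho\lambda_i$. By (5), the proposed value gives
$$\begin{aligned}
X^{(i)}/\beta_i={}&V_c(x)+H_c(u-G_{c+1}x)-H_c(G_cx-G_{c+1}x)-2\xi b_i'u\\
&+(\alpha_ih^{-3}+\tau/\beta_i+\varrho^2\pi_i)\xi^2.
\end{aligned}$$
Substitute $u=G_cx+f_i\xi$ and compare coefficients. The evaluation equation holds exactly when
$$(I-\varrho G_c')b_i=\alpha_ie_1+\varrho(G_{c+1}-G_c)'H_cf_i,\tag{12}$$
$$(1-\varrho^2)\pi_i=H_c(f_i)-2b_i'f_i+\alpha_ih^{-3}+\tau/\beta_i.\tag{13}$$
These equations are uniquely solvable. Minimizing $X^{(i)}$ gives $u=G_{c+1}x+f_{i+1}\xi$, where
$$f_{i+1}=H_c^{-1}b_i.\tag{14}$$
This proves the claim by induction. Equation (13) gives $p^{(-3)}=O(h^{-5})$. Assertion 2 follows from positivity and monotonicity of the value matrices.

Write $\phi_i=(f_i)_c$ and $\psi_i=(f_i)_{c+1}$. From the table,
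$$x'(G_{c+1}-G_c)'H_cf_i=h\phi_i(2x_{c+1}-x_c)+\psi_i(x_{c+1}-2a_{c+1}).\tag{15}$$

**Step 2: a resolvent estimate.** Let $0\le c\le\ell-1$ and $r=\ell-c$. The columns $j>c$ of $G_c$ vanish in the rows $j\le c$. Hence the coordinates $j>c$ of (12) form a closed linear system. The inverse of its coefficient matrix is $h^{-1}K$, where
$$K=(hI+\varrho T)^{-1},\qquad T=\mathrm{tridiag}(-1,2,-1)\in\mathbb R^{r\times r}.$$
We have $(T^{-1})_{jk}=\min(j,k)\,(r+1-\max(j,k))/(r+1)$. The Neumann series shows that $0\le K\le\varrho^{-1}T^{-1}$ entrywise. In particular, the entries in the first two columns of $K$ are $O(1)$. By (7), $T\succeq N^{-2}I$, so $K\succeq(1+N^{-2})^{-1}T^{-1}$. Consequently,
$$K_{11}=\frac r{r+1}\big(1+O(N^{-2})\big).\tag{16}$$

**Step 3: the offset survives.** At $c=-1$ we have $G_c=G_{c+1}=G_0$, so (12) and (14) give $f_{i+1}=O(h)$ entrywise. Thus $f_i=O(h)$ entrywise at $c=0$; this also holds if $c=0$ is the initial iteration. At $c=0$, the number $\alpha_i$ lies between positive constants. Equations (12) and (14)–(16) then give
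$$\phi_i=\Omega(1/h),\qquad |\psi_i|=O(h)\qquad\text{at }c=1.$$
For $1\le c\le\ell-1$, the term $\alpha_ie_1$ does not enter the closed system of Step 2. The same equations give
$$\phi_{i+1}=\frac{\ell-c}{\ell-c+1}\big(1+O(N^{-2})\big)\phi_i+O(|\psi_i|/h),\qquad
|\psi_{i+1}|=O(h^2)\big(|\phi_i|+|\psi_i|/h\big).$$
The inequality $|\psi_i|\le hN^{-2}\phi_i$ holds at $c=1$. Whenever it holds,
$$\phi_{i+1}=\frac{\ell-c}{\ell-c+1}\big(1+O(N^{-2})\big)\phi_i\ge\frac{\phi_i}3,\qquad |\psi_{i+1}|=O(h^2)\phi_i,$$
so it holds at the next iteration too. The product of the fractions telescopes to $1/\ell$. Hence $h\phi_i=\Omega(1/N)$ at $c=\ell$.

For $c\ge\ell$ we have $\alpha_i=O(\eta)$, and the absolute row sums of $G_c$ are at most $3/4$. Thus $(I-\varrho G_c')^{-1}$ has induced $1$-norm at most $4$. At $c=\ell$, the right side of (12) is $\alpha_ie_1-\varrho h\phi_ie_\ell$, and $G_\ell'e_\ell=e_\ell/2$. Therefore $|(b_i)_\ell|=\Omega(1/N)$, and (14) gives $\|f_{i+1}\|=\Omega(1/(hN))$. Here $i+1=t-1$. A value is at least the first stage cost, so
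$$p^{(t-1)}\ge h^3\|f_{t-1}\|^2=\Omega(h/N^2)\ge h^2.\tag{17}$$

**Step 4: the offset disappears.** For $c\ge\ell+1$ we have $G_c=G_{c+1}$ and $H_c=4h^2I$. Then (12) and (14) give $\|b_i\|=O(\eta)$ and $\|f_{i+1}\|=O(\eta h^{-2})$. By (13),
$$p^{(i)}=O(\eta h^{-5})\qquad(i\ge t).\tag{18}$$

**Step 5: the output.** The policies of the second system are $v=\vartheta_iy$, with $\vartheta_{-3}=0$ and $\vartheta_i=(1+h^{-10}p^{(i-1)})^{-1}$. For $i\le t$, (17) and monotonicity give $\vartheta_i\le h^8$. Hence
$$1-h^7\le(1-\vartheta_i)^2\le\hat q^{(i)}\le\hat q^{(-3)}=1+\tau.$$
For $i>t$, monotonicity of $p$ and (18) give
$$\hat q^{(i)}\le\tau+\min_\vartheta\big[(1-\vartheta)^2+\vartheta^2h^{-10}p^{(i-1)}\big]\le\tau+h^{-10}p^{(i-1)}\le h^{-16}\eta.$$
This proves assertion 3. ∎

**Remark 2.** Once $q$ has dropped, the offset $f_i\xi$ only wastes cost. Each update transfers it to the next coordinate of the chain. The new boundary screens the old one, so correcting the old coordinate does not remove the waste.

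### 3.3 Realization by multiplicative noise

We now replace the prescribed weights by one time-invariant problem.

**Theorem 1.** *For every sufficiently large integer $N$ and every integer $d\ge1$, there are a system (1), weights $Q=I$, $R=I$, and a stabilizing gain $F^{(0)}$ such that exact PI satisfies*
$$J_{N-1}\ge(1-1/N)J_0,\qquad J^*\le J_0/N.\tag{19}$$
*The number $\kappa$ and the norms of all system matrices are at most $N^{O(d)}$. The dimensions can be chosen to satisfy either*

*(a) $n\le7dN^{1+1/d}$, $m\le n$, $s\le2n$; or*

*(b) $n=O(d^2N^{2+2/d})$, $m\le n$, $s=1$.*

**Proof.** **Step 1: a tree of delays.** Let $M=\lceil N^{1/d}\rceil$. The *level* of $t\in\{0,\dots,N-1\}$ is the largest $\mu\le d-1$ such that $M^\mu$ divides $t$. Define the *parent* $\bar t$ as follows. If $\mu=d-1$ or $t\le2$, put $\bar t=-3$. Otherwise, let $\bar t$ be the largest multiple of $M^{\mu+1}$ not exceeding $t-3$.

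A parent other than $-3$ has a higher level than its child. So every node reaches $-3$ in at most $d$ edges. Also $3\le t-\bar t\le3M^{\mu+1}$, and at most $N/M^\mu$ positive nodes have level $\mu$. Thus
$$\sum_{t=0}^{N-1}(t-\bar t)\le3+3dNM\le3+6dN^{1+1/d}.\tag{20}$$

Set $\tau=h^{16d+7}$. Let $q_{-3}$ equal $1$ at $i=-3$ and $0$ afterwards; this is a $\tau$-step at $-3$. In increasing order of $t$, apply Proposition 1 to $q_{\bar t}$ and call its output $q_t$. At depth $r$, the output is an $h^{-16r}\tau$-step. Hence the hypothesis $\eta\le h^{23}$ holds in every application, and every $q_t$ is an $h^7$-step at $t$.

Attach the subscript $t$ to the objects of the $t$th delay element. Its states are $x_t,\xi_t,y_t$ and its inputs are $u_t,v_t$. The value matrix of its first system is $P_t^{(i)}$.

**Step 2: the scheduled weights in terms of the steps.** We claim that, for each $t$, there are matrices $\Gamma_{t,0},\dots,\Gamma_{t,N}$, independent of $i$, such that
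$$Y_t^{(i)}=\Gamma_{t,N}+\sum_{a=0}^{N-1}q_a^{(i)}\Gamma_{t,a}\quad(0\le i\le N),\qquad \tfrac12h^3I\preceq\Gamma_{t,a}\preceq2h^{-3}I.\tag{21}$$
Put $q_N^{(i)}=1$ for $i\le N$, and $q_a^{(N+1)}=0$ for all $a$. Define $E_{ia}=q_a^{(i)}-q_a^{(i+1)}$ for $0\le i,a\le N$. The entries of $E-I$ have absolute value at most $2h^7$. Hence $E$ is invertible, and the absolute row sums of $E^{-1}-I$ are $O(Nh^7)$. Set
$$\Gamma_{t,a}=\sum_{i=0}^N(E^{-1})_{ai}\big(Y_t^{(i)}-Y_t^{(i+1)}\big).$$
This differs from $Y_t^{(a)}-Y_t^{(a+1)}$ by at most $O(Nh^4)\le h^3/2$ in norm. Proposition 1 now gives the bounds in (21). The identity in (21) follows by telescoping $\sum_aE_{ia}\Gamma_{t,a}=Y_t^{(i)}-Y_t^{(i+1)}$.

**Step 3: the fixed problem.** Take all the states and inputs of the delay elements, and one further scalar state $z$. Define positive semidefinite forms
$$W_a=\sum_t\Gamma_{t,a}(x_t,u_t)+\sum_{t:\ \bar t=a}h^3\big((u_t)_1-h^{-3}\xi_t\big)^2+\mathbf 1_{\{a=N-1\}}\tau^{-3}z^2,\qquad 0\le a<N.$$
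Write $W_a=\sum_{l=1}^{n+m}\gamma_{a,l}^2$, where the $\gamma_{a,l}$ are linear forms in the states and inputs. The dynamics are
$$x_t^+=u_t,\qquad \xi_t^+=\varrho\xi_t+h^{-5}v_tw^1,\qquad y_t^+=\sum_l\gamma_{t,l}w^l,\qquad z^+=0.$$
The stage cost is
$$\Lambda=z^2+\sum_t\big[\Gamma_{t,N}(x_t,u_t)+\tau\xi_t^2+\tau y_t^2+(y_t-v_t)^2\big],$$
so $\Lambda\succeq\tau I/3$. This is a system of the form (1). Since $n=1+\sum_t(t-\bar t)$, the dimension bounds in (a) follow from (20).

**Step 4: its PI sequence.** For $0\le i\le N$, let $F^{(i)}$ consist of the driven policies of all delay elements at iteration $i$. Put
$$P^{(i)}=\sum_t\big[P_t^{(i)}(x_t,\xi_t)+q_t^{(i)}y_t^2\big]+\big(1+\tau^{-3}q_{N-1}^{(i)}\big)z^2.$$
This matrix is block diagonal, so correlations between different blocks do not enter $\Pi(P^{(i)})$. We obtain
$$\Pi(P^{(i)})=\sum_t\big[P_t^{(i)}(u_t,\varrho\xi_t)+h^{-10}p_t^{(i)}v_t^2+q_t^{(i)}W_t\big].$$
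Use (21) and the fact that $q_{-3}^{(i)}=0$ for $i\ge0$. Then
$$\begin{aligned}
\Lambda+\Pi(P^{(i)})={}&\sum_t\big[\Lambda_t^{(i)}(x_t,\xi_t,u_t)+P_t^{(i)}(u_t,\varrho\xi_t)\big]\\
&+\sum_t\big[\tau y_t^2+(y_t-v_t)^2+h^{-10}p_t^{(i)}v_t^2\big]+\big(1+\tau^{-3}q_{N-1}^{(i)}\big)z^2.
\end{aligned}$$
The brackets involve disjoint variables. They are exactly the matrices $X^{(i)}$ of the driven iterations (10) and (11). Therefore (2) holds for $i\le N$, and (3) holds for $i<N$. By Lemma 1, each $F^{(i)}$ is stabilizing and $P^{(i)}$ is its value matrix. This is thus the ordinary PI sequence of the fixed problem.

**Step 5: cost and conditioning.** The matrix $Q$ is block diagonal, its $z$-entry is $1$, and $Q\succeq\tau I/3$. By Proposition 1 and $n=O(N^2)$,
$$J_i=\tau^{-3}q_{N-1}^{(i)}+O(N^2h^{-5}\tau^{-1})=\tau^{-3}\big(q_{N-1}^{(i)}+O(\tau)\big).$$
Hence
$$J_{N-1}/J_0=1-O(h^7),\qquad J^*/J_0\le J_N/J_0=O(h^7),\tag{22}$$
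and $\kappa\le J_0\le2\tau^{-3}=N^{O(d)}$. All system matrices, $\Lambda$ and $\Lambda^{-1}$ have norm at most $N^{O(d)}$. Normalizing as in Remark 1 proves (a).

**Step 6: one scalar noise.** Start from the normalized problem of (a). Add states $r_1,\dots,r_s\in\mathbb R^n$, put $r_{s+1}=0$, and consider
$$x^+=Ax+Bu+r_1w,\qquad r_l^+=r_{l+1}+(C_lx+D_lu)w.$$
Use the stage cost
$$\|x\|^2+\|u\|^2-\sigma\sum_ll\,\|C_lx+D_lu\|^2+\sigma\sum_l\|r_l\|^2.$$
Choose $\sigma=N^{-O(d)}$ so small that $s\sigma\le h^7$ and the subtracted term is at most $(\|x\|^2+\|u\|^2)/2$.

For $\widetilde P^{(i)}=P^{(i)}(x)+\sum_l(P^{(i)}+l\sigma I)(r_l)$, substitution gives
$$\widetilde X^{(i)}=X^{(i)}(x,u)+\sum_l(P^{(i)}+l\sigma I)(r_l).$$
So the policies $u=F^{(i)}x$ again form the PI sequence. Since $J_i\ge n$, the new costs satisfy
$$\widetilde J_i=(s/\sigma)J_i\big(1+O(s\sigma)\big).$$
Thus (22) persists, and the conditioning and the coefficients remain bounded by $N^{O(d)}$. The new dimension is $n(s+1)\le3n^2$. A final normalization proves (b). ∎

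**Remark 3.** The problem in (b) belongs to the single-noise class of [10] and satisfies the assumptions made there. The lower bound therefore applies to the primal-dual algorithm of [10], and to any model-free scheme that reproduces its iterates. Quadratic convergence is not contradicted; its onset is delayed by about $N$ iterations.

## 4 Sharpness and comparison with the noise-free problem

The proof of part (a) below uses the classical dyadic decomposition of a triangular operator; see [13]. Part (b) uses the spectral-factor view of Newton's method, which goes back to Wilson [15].

**Proposition 2.** *Let $\Lambda\succ0$, let $F^{(0)}$ be stabilizing, and put $\omega=4+\log_2\kappa$.*

*(a) For every system (1) and every $i\ge1$,*
$$P^{(i)}-P^*\preceq(n\omega^3/i)^i\,(P^{(0)}-P^*).$$

*(b) If $s=0$, then for $i\ge i_0:=\lceil\omega\ln(1024\kappa^4n\omega)\rceil$,*
$$P^{(i)}-P^*\preceq2^{-(i-i_0)}(P^{(0)}-P^*).$$

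**Proof.** Normalize the problem, so that $I\preceq P^*\preceq P^{(i)}\preceq\kappa I$. For a fixed $i$, write
$$P=P^{(i)},\quad F_+=F^{(i+1)},\quad H=X_{22}^{(i)},\quad \Delta=P-P^{(i+1)},\quad \Psi=(F^{(i)}-F_+)'H(F^{(i)}-F_+).$$
With $v=u-F_+x$, identity (4) reads
$$\Lambda(x,u)+\Psi(x)+\mathcal EP(x^+)=P(x)+H(v).\tag{23}$$
In particular, $\Delta(x_0)=\mathcal E\sum_k\Psi(x_k)$ when $v=0$.

**Step 1: a contraction inequality.** Let $\theta_i$ be the least constant such that $\mathcal E\sum_k\Psi(x_k)\le\theta_i^2\,\mathcal E\sum_kH(v_k)$ for $x_0=0$ and all nonanticipative, square-summable $v$. Along the optimal trajectory from an arbitrary $x_0$, put $\gamma^2=\mathcal E\sum_kH(v_k)$. Split this trajectory into its free and forced responses under $F_+$, and sum (23). If $\theta_i<1$, we get
$$P^*(x_0)\ge P(x_0)+\gamma^2-\big(\sqrt{\Delta(x_0)}+\theta_i\gamma\big)^2\ge P(x_0)-\frac{\Delta(x_0)}{1-\theta_i^2}.$$
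Equivalently,
$$P^{(i+1)}-P^*\preceq\theta_i^2(P^{(i)}-P^*).\tag{24}$$
For $\theta_i\ge1$, this holds by monotonicity.

**Step 2: proof of (a).** Put $\sigma_i^2=\lambda_{\max}(P^{-1}\Delta)$. Suppose $x_0=0$ and $v$ is supported before time $k$, with $\mathcal E\sum H(v)=1$. By (23), $\mathcal EP(x_k)\le1$. The output energy $\mathcal E\sum\Psi(x)$ from time $k$ onwards is then $\mathcal E\Delta(x_k)\le\sigma_i^2$. Each further step with $v=0$ multiplies $\mathcal EP(x)$ by at most $1-1/\kappa$.

Cut time into blocks of length $2^\mu$, where $\mu=\lceil\log_2(2\kappa)\rceil$. Classify the pairs consisting of an input time and a later output time. Pairs within one block are classified by the length of the smallest dyadic interval containing both. The other pairs are classified by their block distance $g\ge1$.

Each class defines a direct sum of operators with disjoint input times and disjoint output times. By the preceding estimates, its norm is at most $\sigma_i$ in the first case, and at most $\sigma_ie^{-(g-1)}$ in the second. Hence $\theta_i\le(\mu+2)\sigma_i\le\omega\sigma_i$. Moreover,
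$$\sum_i\sigma_i^2\le\sum_i\ln\frac{\det P^{(i)}}{\det P^{(i+1)}}\le n\ln\kappa .$$
So $\sum_i\theta_i^2\le n\omega^3$. Multiplying the inequalities (24) and using the arithmetic–geometric mean inequality proves (a).

**Step 3: proof of (b).** Put $H_*=I+B'P^*B$ and $\Phi_i=\ln(\det H/\det H_*)$. Since $B$ has rank at most $n$, we have $0\le\Phi_i\le n\ln\kappa$. Let $A_+=A+BF_+$, and define
$$\mathcal T(\zeta)=\Psi^{1/2}(\zeta I-A_+)^{-1}BH^{-1/2},$$
$$\mathcal G(\zeta)=H_*^{1/2}\big[I+(F_+-F^*)(\zeta I-A_+)^{-1}B\big]H^{-1/2}.$$
For $|\zeta|=1$, substitute $x=(\zeta I-A_+)^{-1}Bv$ in the Hermitian extension of (23) and of its counterpart for $P^*$. Since $x^+=\zeta x$, the value terms cancel, and
$$\mathcal G^*\mathcal G=I-\mathcal T^*\mathcal T\succeq I/\kappa .$$
The inequality uses $\Psi\preceq P-I\preceq(\kappa-1)I$. Also,
$$\det\mathcal G(\zeta)=e^{-\Phi_i/2}\,\frac{\det(\zeta I-A-BF^*)}{\det(\zeta I-A_+)}.$$
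Let $\langle\cdot\rangle$ denote the average over the unit circle. We use Jensen's formula, then the inequality $-\ln(1-t)\le\omega t$ on $[0,1-1/\kappa]$, and then Parseval's identity:
$$\begin{aligned}
\Phi_i=-\langle\ln\det(I-\mathcal T^*\mathcal T)\rangle&\le\omega\,\mathrm{Tr}\langle\mathcal T^*\mathcal T\rangle\\
&=\omega\,\mathrm{Tr}(H^{-1}B'\Delta B)\le\omega(\Phi_i-\Phi_{i+1}).
\end{aligned}$$
Thus $\Phi_i\le n\omega e^{-i/\omega}$.

The coefficients $\mathcal T_k=\Psi^{1/2}A_+^kBH^{-1/2}$ satisfy $\|\mathcal T_k\|^2\le\Phi_i$ by the last display, and $\|\mathcal T_k\|^2\le(1-1/\kappa)^k$ by (23). Hence $\theta_i\le\sum_k\|\mathcal T_k\|\le4\kappa\Phi_i^{1/4}$. For $i\ge i_0$ this gives $\theta_i^2\le1/2$, and (24) proves (b). ∎

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1/2)$, all sufficiently large $n$, and $K=n^{C/\varepsilon}$,*
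$$n^{1-\varepsilon}\le\mathcal I(n,K)=O_\varepsilon(n\log^3n),\qquad \mathcal I_1(n,K)\ge n^{1/2-\varepsilon},\qquad \mathcal I_0(n,K)=O_\varepsilon(\log^2n).$$
*For $K=\exp(C\log^2n)$ and large $n$,*
$$\Omega(n/\log n)\le\mathcal I(n,K)=O(n\log^6n),\qquad \mathcal I_0(n,K)=O(\log^4n).$$

**Proof.** The upper bounds follow from Proposition 2. By (19), the instances of Theorem 1 have halving count at least $N$. Take $d=\lceil1/\varepsilon\rceil$, with $N=\lceil n^{1-\varepsilon}\rceil$ in case (a) and $N=\lceil n^{1/2-\varepsilon}\rceil$ in case (b). In both cases the dimension is $o(n)$.

For the last lower bound, take $d=\lceil\log_2N\rceil$ in case (a). The dimension is then at most $14N\lceil\log_2N\rceil$, and $\log\kappa=O(\log^2N)$. ∎

## 5 Conclusion

For polynomially conditioned SLQR problems with positive definite weights, the worst-case halving count of exact PI has exponent one in the state dimension when the number of noise channels may grow with $n$. Without noise, the count is polylogarithmic. The difference arises because multiplicative noise lets the current value of one state act as a weight on other states and inputs.

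The examples are finely tuned and have many inputs, so they make no prediction about typical plants. Two questions remain open. For a single scalar noise, the exponent lies between $1/2$ and $1$. For a single input, it is not known to us whether a polynomial slowdown can occur.
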